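# Why Robustness against Instance-Dependent Label Noise Requires Neural Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear heads trained on contrastive representations tolerate very noisy labels. Existing explanations assume that the data forms compact sub-classes, and attribute the robustness to a low-rank representation matrix that is aligned with the clean labels. These two properties do not suffice when the noise depends on the example. In this work, we determine which representations are robust to such noise. For representations with comparable leverage scores, we prove that a least-squares head tolerates instance-dependent noise at every rate below 1/2 if and only if it is approximately a vote within sub-classes. In that case, the whitened features collapse onto orthogonal directions. The bounds are independent of the dimension, and the necessity of collapse extends to logistic and multi-class heads. We further prove an operator-norm equivalence that holds for every representation and has the optimal exponent. It rests on a dimension-free stability theorem: a subspace that is nearly closed under absolute value is close to one spanned by nonnegative vectors with disjoint supports. Finally, we give a label-free condition under which a contrastive encoder of any architecture collapses, and is therefore robust.

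## 1. Introduction

Labels collected from the web or from crowds are often wrong, and the errors are not spread evenly. Annotators are reliable on some examples and almost guess on others. An effective remedy is to learn a representation by self-supervised contrastive learning and to use the labels only afterwards (Ghosh & Lan, 2021; Zheltonozhskii et al., 2022). The gains are largest under extreme noise.

Xue, Whitecross and Mirzasoleiman (2022) gave a theoretical explanation. They assume that the augmentation graph consists of dense, nearly disconnected sub-classes. They deduce that the representation matrix has (i) one prominent singular value per sub-class, and (ii) prominent singular vectors aligned with the clean labels. They then show that a linear head withstands Gaussian noise and label flips.

This leaves open what is responsible for the robustness. The sub-classes might be only a convenient route to (i) and (ii), with many other geometries serving equally well. To our knowledge, previous work gives sufficient conditions and examples of failure, but no description of the robust representations.

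We prove that, under instance-dependent noise, the sub-classes cannot be avoided.

- **Robustness is equivalent to voting within sub-classes** (Theorem 4.2, Corollary 4.3). Suppose the leverage scores are comparable, and the least-squares head has small clean error under all noise patterns with rates up to nearly 1/2. Then the whitened features lie near orthogonal lines, and the head is close to a vote along each line. Conversely, such a head is robust.
- **An equivalence holds with no assumption on the representation** (Theorems 4.4 and 4.5). Here robustness and collapse are measured in a scale-free way, so arbitrarily small sub-classes count.
- **Contrastive encoders collapse under a label-free condition** (Theorem 4.8). It suffices that appending any one ReLU unit makes the representation much less invariant to augmentations.

The exact versions of the first two statements follow from the classical description of positive projections, and compactness gives approximate versions for each fixed matrix size. The difficulty is to lose no factor that depends on the dimension or the number of examples. All our constants are universal.

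## 2. Additional Related Work

**Representations and label noise.** Besides Xue et al. (2022), Cheng et al. (2021) analyze Gaussian embeddings, and Zhu et al. (2022) detect wrong labels assuming that nearest neighbors share their clean label. We use the bounded noise model of Massart & Nédélec (2006). In this model, averaging and convex surrogates are known to fail on particular distributions (Awasthi et al., 2015; Diakonikolas et al., 2019). We characterize the representations on which least squares does not fail.

**Collapse and clustering.** Neural collapse was discovered in supervised training (Papyan et al., 2020), and semantic clustering has been observed in self-supervised encoders (Ben-Shaul et al., 2023). Nguyen et al. (2022) study how memorizing noise damages collapse. Guarantees for contrastive learning typically assume clusters or expansion in the augmentation graph (HaoChen et al., 2021), possibly relative to a function class (HaoChen & Ma, 2023). Graph spectra are related to clusters by Lee et al. (2014), Oveis Gharan & Trevisan (2014) and Li (2026). Our equivalences concern arbitrary feature matrices and involve no graph.

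**Stability of projections.** Positive contractive projections are weighted conditional expectations (Douglas, 1965; Andô, 1966; see Randrianantoanina, 2001). Kun (2016) and Kitaev (2024) prove structure theorems starting from exactly positive operators with approximate spectral or idempotence properties. Our operator is exactly idempotent, but positive only on average.

We borrow from these last two works the strategy of adding one piece at a time and then removing the accumulated error. We also use a minimax argument as in boosting (Freund & Schapire, 1996), and the Hermite expansion of the ReLU (e.g., Daniely et al., 2016).

## 3. Problem Formulation and Background

We have $n$ examples with clean labels $y_i\in\{\pm1\}$. Multiple classes are treated in Sections 4.3 and 4.4. As in Xue et al. (2022), we measure the error on these examples against their clean labels.

On $\mathbb R^n$ we use $\langle a,b\rangle=\frac1n\sum_i a_ib_i$, its norm $\|a\|$, and $\|a\|_1=\frac1n\sum_i|a_i|$. We put $\|A\|_{\infty\to1}=\max_{b\in[-1,1]^n}\|Ab\|_1$. The ordinary Euclidean norm is $|\cdot|_2$. Products, absolute values, and positive and negative parts $a_\pm\ge0$ of vectors are entrywise. The letter $C$ denotes a universal constant that may change between lines.

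### 3.1. Representations and Positive Pairs

A representation is a matrix $F\in\mathbb R^{n\times k}$ of rank $k$, with rows $f_i^\top$. Let $V$ be its column space and $\Pi$ the orthogonal projection onto $V$.

Contrastive learning is given a distribution of positive pairs $(i,j)$, and seeks features $h\in\mathbb R^n$ with small invariance loss

$$\mathcal E(h)=\tfrac12\,\mathbb E\,(h_i-h_j)^2 .$$

For a subspace $W$, let $\lambda(W)=\max_{0\ne h\in W}\mathcal E(h)/\|h\|^2$. The pairs are used only in Section 4.4.

### 3.2. Training the Linear Head with Instance-Dependent Noise

Each label is flipped independently with its own probability $(1-m_i)/2$. We call $m_i\in[0,1]$ the *reliability* of example $i$. Given the observed labels $\hat y$, the least-squares head outputs the scores $\Pi\hat y$.

It is convenient to absorb the clean labels into the notation. Define

$$P=\operatorname{diag}(y)\,\Pi\operatorname{diag}(y),\qquad z_i=y_i\,(F^\top F/n)^{-1/2}f_i .$$

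Then $P$ is an orthogonal projection with entries $z_i^\top z_j/n$. The head is correct at $i$ when $(P(y\hat y))_i>0$, and $\mathbb E\,P(y\hat y)=Pm$.

The worst-case clean error at noise rate $(1-\gamma)/2$ is

$$\operatorname{err}(\gamma)=\max_{m\in[\gamma,1]^n}\mathbb E\,\frac1n\#\{i:(P(y\hat y))_i\le0\}.$$

We also use two measures of how much of the mean score can have the wrong sign:

$$\omega=\max_{m\in[0,1]^n}\|(Pm)_-\|_1,\qquad \omega_2=\max_{0\ne m\ge0}\frac{\|(Pm)_-\|}{\|m\|}.$$

## 4. Robustness Is Equivalent to Collapse

We first characterize the representations with small classification error. We then remove the one assumption this requires, consider other heads, and return to contrastive learning.

### 4.1. Provable Necessity of Sub-class Structure

Let $r_i=|z_i|_2/\sqrt k$. Then $r_i^2$ is the leverage score $\Pi_{ii}$ divided by its average.

**Assumption 4.1 (Comparable leverage).** For some $B\ge1$, we have $1/B\le r_i^2\le B$ for all $i$.

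The assumption restricts only the lengths of the whitened features. It holds with $B=1$ for normalized features with equal singular values.

For a partition $\mathcal S=(S_1,\dots,S_L)$ of the examples, define the *vote*

$$(P_{\mathcal S}m)_i=r_i\,\frac{\sum_{j\in S_l}r_jm_j}{\sum_{j\in S_l}r_j^2},\qquad i\in S_l .$$

A head with $P=P_{\mathcal S}$ is correct on $S_l$ exactly when a weighted majority of the labels in $S_l$ is correct. Let $\Delta$ be the minimum of $\|P-P_{\mathcal S}\|_{\infty\to1}$ over partitions into at most $k$ sets.

**Theorem 4.2 (Robustness forces collapse).** *Suppose Assumption 4.1 holds. Let $\zeta=B\omega\log(e/\omega)$, with $\zeta=0$ if $\omega=0$. There are a partition $\mathcal S$ into $L\le k$ sets and orthonormal vectors $e_1,\dots,e_L\in\mathbb R^k$ such that*

$$\frac1{nk}\sum_{l}\sum_{i\in S_l}\big|z_i-|z_i|_2\,e_l\big|_2^2\le C\zeta,\qquad \|P-P_{\mathcal S}\|_{\infty\to1}\le CB\zeta. \tag{1}$$

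*Consequently,*

$$\omega\le\Delta\le CB^2\,\omega\log(e/\omega).$$

The first bound in (1) is a form of neural collapse. The whitened features lie near at most $k$ orthogonal lines, and each half-line carries a single clean label. These half-lines are the sub-classes. The second bound says that, for all label vectors at once, the head does little besides counting votes along each line.

**Corollary 4.3 (Classification error).** *Under Assumption 4.1, for every $\gamma\in(0,1]$,*

$$\omega\le\gamma+\sqrt{\operatorname{err}(\gamma)},\qquad \operatorname{err}(\gamma)\le\frac{2B\Delta}{\gamma}+\frac{4B^2k}{n\gamma^2}.$$

*Hence, along any sequence of problems with bounded $B$ and $k/n\to0$, we have $\operatorname{err}(\gamma)\to0$ for every fixed $\gamma>0$ if and only if $\Delta\to0$.*

The proofs are in Appendix A. The idea is to let the annotators be reliable only on one side of a random hyperplane. Robustness to these patterns forces the third moment of the cosine similarity to be almost as large as the second. So almost all of the second moment comes from nearly parallel pairs, and these pairs form the sub-classes.

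### 4.2. Arbitrarily Imbalanced Sub-classes

Averages over examples do not see very small sub-classes, but the scale-free quantity $\omega_2$ does. Call $u_1,\dots,u_k\in\mathbb R^n$ a *disjoint system* if they are nonnegative unit vectors with pairwise disjoint supports. Let $\Delta_2$ be the minimum of $\|P-P_U\|_{\rm op}$, where $P_U$ is the orthogonal projection onto the span $U$ of such a system. Thus $\Delta_2=0$ exactly when all the $z_i$ lie on $k$ orthogonal half-lines.

**Theorem 4.4 (Equivalence for every representation).** *For every $F$ and $y$,*

$$\omega_2\le\Delta_2\le C\sqrt{\omega_2}.$$

*The exponent $1/2$ cannot be improved.*

This follows from our main technical result.

**Theorem 4.5 (Stability of sublattices).** *Let $W\subseteq\mathbb R^n$ have dimension $k$, and suppose that $\operatorname{dist}(|h|,W)\le\delta\|h\|$ for all $h\in W$. Then there is a disjoint system of $k$ vectors whose span $U$ satisfies*

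$$\|P_W-P_U\|_{\rm op}\le C\delta .$$

The proof, in Appendix B, finds the vectors one at a time. Each step may increase the error by a constant factor, which would be ruinous over $k$ steps. A cleaning lemma therefore resets the errors of all the vectors simultaneously, while keeping their supports disjoint.

Xue et al. (2022) show that sub-class structure lets the head recover every clean label. We obtain a converse.

**Corollary 4.6 (Recovering every label).** *Suppose $y\in V$, and suppose that for every $m\in[\gamma,1]^n$ the mean score has the correct sign at every example. Then $\Delta_2\le C\sqrt\gamma$.*

### 4.3. Ridge, Logistic and Multi-class Heads

Robustness of other standard heads also bounds $\omega$, and so forces collapse through Theorem 4.2.

**Proposition 4.7.**

*(a) Let $H$ be the hat matrix of a ridge head, with $\|cH-\Pi\|_{\rm op}\le\kappa$ for some $c>0$. If its expected clean error is at most $\varepsilon$ for all $m\in[\gamma,1]^n$, then $\omega\le\gamma+\kappa+(1+\kappa)\sqrt\varepsilon$.*

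*(b) Let $\ell$ be convex and twice continuously differentiable, with $\ell'(0)<0<\ell''(0)$. Suppose that for all $m\in(0,1)^n$, the minimizers of $\mathbb E\sum_i\ell(\hat y_is_i)$ over $s\in V$ have clean error at most $\varepsilon$. Then $\omega\le\sqrt\varepsilon$.*

*(c) With $K$ classes, suppose that least squares on the expected one-hot labels has clean error at most $\varepsilon$ whenever each example's true class is its unique most likely label. Then $\omega\le\sqrt\varepsilon$ for every binary labeling obtained by splitting the classes into two nonempty groups.*

Part (a) covers the spectrum found by Xue et al. (2022): $k$ nearly equal prominent singular values, and a remainder suppressed by the penalty. There, $\Pi$ projects onto the prominent singular vectors. Part (b) includes the logistic loss.

### 4.4. Contrastive Learning Produces Collapse

A ReLU never increases the invariance loss. Hence, if an encoder has exhausted the invariant features within its reach, its span must be nearly closed under ReLUs. To quantify this, let

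$$\lambda^+=\inf\big\{\lambda\big(V+\operatorname{span}\{(h-t)_+\}\big):\ h\in V,\ t\ge0,\ (h-t)_+\notin V\big\},$$

with $\inf\emptyset=\infty$. Assume $\lambda^+>0$, and put $\chi=\lambda(V)/\lambda^+$. This ratio depends only on the trained features and the positive pairs.

**Theorem 4.8 (Robustness of contrastive encoders).** *There are $k$ disjoint nonempty sets of examples such that the projection $E$ onto the span of their indicators satisfies $\|\Pi-E\|_{\rm op}\le C\sqrt\chi$.*

*Moreover, let $Y$ be the one-hot matrix of any clean labeling with $K$ classes, and let $\alpha=\frac1n\|Y-\Pi Y\|_F^2$. Suppose the noisy labels are independent, and at every example the probability of the true class exceeds that of each other class by at least $\gamma$. Then the least-squares head has expected clean error at most*

$$C\Big(\frac{\alpha}{\gamma}+\frac{\chi+k/n}{\gamma^2}\Big).$$

The proof is in Appendix C. Here the sub-classes are a conclusion, and the encoder need not minimize any particular loss.

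As a special case, suppose the pairs have uniform marginals and $F$ is a rank-$k$ minimizer of the spectral contrastive loss. Then $V$ is spanned by the first $k$ eigenvectors of the normalized Laplacian (HaoChen et al., 2021). The Courant–Fischer theorem gives $\chi\le\lambda_k/\lambda_{k+1}$, where $\lambda_1\le\lambda_2\le\cdots$ are the Laplacian eigenvalues.

## 5. Examples

**Low rank and alignment are not enough.** Distribute the examples equally over an $N\times N$ grid, with $N$ even. Let $V$ consist of the vectors $y\cdot(\text{function of the row}+\text{function of the column})$. Choose $F$ with orthogonal columns of equal length. Then $k=2N-1$, $B=1$, all singular values are equal, and $y\in V$. We have

$$Pm=\text{row average}+\text{column average}-\text{overall average}.$$

Let $m=1$ on one quadrant and $m=\gamma$ elsewhere. On the opposite quadrant, $Pm=\gamma-(1-\gamma)/4$, which is negative for $\gamma<1/5$. So for large $n$, noise rates above 40% make the head misclassify a quarter of the data.

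**Moderate noise does not force collapse.** In the same example, $Pm\ge2\gamma-1$ for all $m\in[\gamma,1]^n$. Thus every rate below 25% is tolerated. Yet the $z_i$ take $N^2\approx k^2/4$ directions, pairwise more than $60^\circ$ apart. Collapse is a requirement of extreme noise.

**Smoothness of the loss matters.** If $y\in V$ and $m>0$, the expected absolute loss is minimized by $y$ itself, since $y_i$ is the unique median of $\hat y_i$. This requires no collapse.

## 6. Conclusion

We showed that a least-squares head tolerates extreme instance-dependent noise precisely when it votes within collapsed sub-classes, with bounds independent of the dimension. For such noise, the sub-class structure in the explanation of Xue et al. (2022) is therefore necessary at the level of the representation. We also gave a label-free condition under which contrastive encoders have this structure. We did not optimize the constants. Our necessity results do not cover non-smooth losses, ridge heads on slowly decaying spectra, or fine-tuning of the encoder.

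## References

- Andô, T. Contractive projections in $L_p$ spaces. *Pacific J. Math.*, 1966.
- Awasthi, P., Balcan, M.-F., Haghtalab, N., and Urner, R. Efficient learning of linear separators under bounded noise. *COLT*, 2015.
- Ben-Shaul, I., Shwartz-Ziv, R., Galanti, T., Dekel, S., and LeCun, Y. Reverse engineering self-supervised learning. arXiv:2305.15614, 2023.
- Cheng, H., Zhu, Z., Sun, X., and Liu, Y. Demystifying how self-supervised features improve training from noisy labels. arXiv preprint, 2021.
- Daniely, A., Frostig, R., and Singer, Y. Toward deeper understanding of neural networks. *NeurIPS*, 2016.
- Diakonikolas, I., Gouleakis, T., and Tzamos, C. Distribution-independent PAC learning of halfspaces with Massart noise. *NeurIPS*, 2019.
- Douglas, R. G. Contractive projections on an $L_1$ space. *Pacific J. Math.*, 1965.
- Freund, Y. and Schapire, R. Game theory, on-line prediction and boosting. *COLT*, 1996.
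- Ghosh, A. and Lan, A. Contrastive learning improves model robustness under label noise. arXiv:2104.08984, 2021.
- HaoChen, J. Z. and Ma, T. A theoretical study of inductive biases in contrastive learning. *ICLR*, 2023.
- HaoChen, J. Z., Wei, C., Gaidon, A., and Ma, T. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.
- Kitaev, A. Almost-idempotent quantum channels and approximate $C^*$-algebras. arXiv preprint, 2024.
- Kun, G. On sofic approximations of property (T) groups. arXiv:1606.04471, 2016.
- Lee, J. R., Oveis Gharan, S., and Trevisan, L. Multi-way spectral partitioning and higher-order Cheeger inequalities. *J. ACM*, 2014.
- Li, Y. A sharp higher-order Cheeger inequality. arXiv:2609.35369, 2026.
- Massart, P. and Nédélec, É. Risk bounds for statistical learning. *Ann. Statist.*, 2006.
- Nguyen, D. A., et al. Memorization-dilation: Modeling neural collapse under label noise. arXiv:2206.05530, 2022.
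- Oveis Gharan, S. and Trevisan, L. Partitioning into expanders. *SODA*, 2014.
- Papyan, V., Han, X. Y., and Donoho, D. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*, 2020.
- Randrianantoanina, B. Norm one projections in Banach spaces. arXiv:math/0110171, 2001.
- Xue, Y., Whitecross, K., and Mirzasoleiman, B. Investigating why contrastive learning benefits robustness against label noise. *ICML*, 2022.
- Zheltonozhskii, E., et al. Contrast to divide: Self-supervised pre-training for learning with noisy labels. *WACV*, 2022.
- Zhu, Z., Dong, Z., and Liu, Y. Detecting corrupted labels without training a model to predict. *ICML*, 2022.

## A. Analysis for Comparable Leverage

We use one identity in both this appendix and the next. If $Q$ is an orthogonal projection and $Qh=h$, then $(I-Q)h_+=(I-Q)h_-$. Since $h_+$ and $h_-$ are orthogonal,

$$\|(I-Q)h_+\|^2=\langle h_+,(I-Q)h_-\rangle=-\langle h_+,Qh_-\rangle. \tag{2}$$

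We write $H_2(t)=(t^2-1)/\sqrt2$ for the second normalized Hermite polynomial.

Put $\mu_i=r_i^2/n$, $\theta_i=z_i/|z_i|_2$ and $\rho_{ij}=\theta_i^\top\theta_j$. Then $\mu$ is a probability measure and $k\sum_i\mu_i\theta_i\theta_i^\top=I$. In particular,

$$k\sum_j\mu_j\rho_{ij}^2=1\quad\text{for every }i. \tag{3}$$

The operator $(Qa)_i=k\sum_j\mu_j\rho_{ij}a_j$ is the orthogonal projection of $L^2(\mu)$ onto the linear functions of $\theta_i$. It satisfies $\langle a,Qb\rangle_\mu=\langle ra,P(rb)\rangle$. With $\bar\omega=\min(1,B\omega)$, it follows that

$$\langle a,Qb\rangle_\mu\ge-\bar\omega\quad\text{for all }a,b\in[0,1]^n. \tag{4}$$

Note that $\bar\omega\le\bar\omega\log(e/\bar\omega)\le\zeta$. Finally, define

$$\eta_i=k\sum_j\mu_j\rho_{ij}^2(1-\rho_{ij})\ge0,\qquad \eta=\sum_i\mu_i\eta_i=1-k\sum_{i,j}\mu_i\mu_j\rho_{ij}^3 .$$

### A.1. Noise on Random Halfspaces

**Lemma A.1.** *We have $\eta\le4\pi^2\zeta$.*

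*Proof.* Let $g$ be a standard Gaussian vector in $\mathbb R^k$, and let $h_i=g^\top\theta_i$. Then $Qh=h$. By (2),

$$\|(I-Q)h_+\|_\mu^2=\int_0^\infty\!\!\int_0^\infty-\langle\mathbf 1_{h>s},Q\mathbf 1_{h<-t}\rangle_\mu\,ds\,dt .$$

The integrand is at most $\bar\omega$ by (4). It is also at most $\sqrt{\mu(h>s)\,\mu(h<-t)}$, whose expectation is at most $e^{-(s^2+t^2)/4}$ by Cauchy–Schwarz. In polar coordinates this gives

$$\mathbb E\|(I-Q)h_+\|_\mu^2\le\pi\int_0^\infty\min(\bar\omega,e^{-v})\,dv=\pi\bar\omega\log(e/\bar\omega)\le\pi\zeta .$$

The degree-two Hermite component of $(h_i)_+$, as a function of $g$, is $H_2(h_i)/(2\sqrt\pi)$. Taking this component is an orthogonal projection that commutes with $I-Q$. Since $\mathbb E\,H_2(h_i)H_2(h_j)=\rho_{ij}^2$,

$$\mathbb E\|(I-Q)h_+\|_\mu^2\ge\frac1{4\pi}\mathbb E\|(I-Q)H_2(h)\|_\mu^2=\frac{\eta}{4\pi}.\qquad\square$$

### A.2. Extracting the Sub-classes

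**Lemma A.2.** *Suppose $\eta\le1/200$. There are disjoint sets $S_1,\dots,S_L$, with $1\le L\le k$ and $\frac1{2k}\le\mu(S_l)\le\frac4{3k}$, and orthonormal vectors $e_l$, such that each of the following is at most $C\eta$:*

$$\mu(R),\qquad\sum_l\Big|\mu(S_l)-\frac1k\Big|,\qquad k\sum_l\sum_{i,j\in S_l}\mu_i\mu_j(1-\rho_{ij}),\qquad\sum_l\sum_{i\in S_l}\mu_i|\theta_i-e_l|_2^2 .$$

*Here $R$ is the complement of $\bigcup_lS_l$.*

*Proof.* Let $\operatorname{Cap}(i,\phi)$ be the set of $j$ such that the angle between $\theta_i$ and $\theta_j$ is less than $\phi$. By (3) and Markov's inequality,

$$k\mu(\operatorname{Cap}(i,\phi))\ge1-\frac{\eta_i}{1-\cos\phi}. \tag{5}$$

Call $i$ *good* if $\eta_i\le1/100$. The other points have mass at most $100\eta$. For good $i$, (5) gives $k\mu(\operatorname{Cap}(i,15^\circ))\ge1/2$.

Two good points $i,j$ cannot be at an angle in $[30^\circ,60^\circ]$. Otherwise every point of $\operatorname{Cap}(j,15^\circ)$ would be at an angle between $15^\circ$ and $75^\circ$ from $i$. In that range $\rho^2(1-\rho)\ge0.03$, so we would have $\eta_i\ge0.015$.

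Hence "angle less than $30^\circ$" is an equivalence relation on the good points, and inequivalent good points are more than $60^\circ$ apart. In each class choose a point $c_l$ minimizing $\eta_i$, and put $S_l=\operatorname{Cap}(c_l,30^\circ)$. These sets are disjoint and cover the good points.

Every $i\in S_l$ is either not good or equivalent to $c_l$, so $\eta_i\ge\eta_{c_l}$. As $\mu(S_l)\ge1/(2k)$, we get

$$\sum_l\eta_{c_l}\le2k\eta. \tag{6}$$

On $S_l$ we have $\rho_{c_li}^2\ge3/4$. Therefore $k\mu(S_l)\le4/3$, and

$$k\sum_{i\in S_l}\mu_i|\theta_i-\theta_{c_l}|_2^2\le\tfrac83\eta_{c_l},\qquad|k\mu(S_l)-1|\le8\eta_{c_l}. \tag{7}$$

In the second estimate, the lower bound is (5). The upper bound follows from (3), the first estimate, and $1-\rho_{c_li}^2\le|\theta_i-\theta_{c_l}|_2^2$.

By (6) and (7), there are at most $k+16k\eta$ sets. If there are more than $k$, discard all but $k$, losing mass at most $22\eta$. The first two bounds follow. So does the third, since $1-\rho_{ij}\le|\theta_i-\theta_{c_l}|_2^2+|\theta_j-\theta_{c_l}|_2^2$.

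For the last bound, let $\bar\theta_l$ be the $\mu$-average of $\theta_i$ over $S_l$. By (7), the variance $1-|\bar\theta_l|_2^2$ is at most $6\eta_{c_l}$. By Jensen's inequality and (3),

$$\sum_{l\ne l'}(\bar\theta_l^\top\bar\theta_{l'})^2\le4k\Big(1-k\sum_l\sum_{i,j\in S_l}\mu_i\mu_j\rho_{ij}^2\Big)\le Ck\eta .$$

The final step uses $\rho^2\ge1-2(1-\rho)$ and the first three bounds.

Thus the Gram matrix $G$ of the $\bar\theta_l$ satisfies $\|G-I\|_F^2\le Ck\eta$. Since $L\le k$, the polar decomposition gives orthonormal $e_l$ with

$$\sum_l|\bar\theta_l-e_l|_2^2=\|G^{1/2}-I\|_F^2\le\|G-I\|_F^2\le Ck\eta .$$

Combine this with the variance bound, (6), and $\mu(S_l)\le4/(3k)$. $\square$

### A.3. The Head Is a Vote (Proof for Theorem 4.2)

If $\eta>1/200$, then $\zeta$ is bounded below by Lemma A.1, and (1) holds trivially. Otherwise take the sets of Lemma A.2.

Let $D$ and $E$ be the operators on $L^2(\mu)$ whose kernels are $k\rho_{ij}$ and $1/\mu(S_l)$, respectively, on each block $S_l\times S_l$, and zero elsewhere. By Lemma A.2, these kernels differ by at most $C\eta$ in $L^1(\mu\times\mu)$.

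We show that $T=Q-D$ is negligible. Fix $a,b\in[0,1]^n$. Assign each $S_l$ independently and uniformly to one of two groups, with unions $A$ and $A'$. Then

$$\langle a,Tb\rangle_\mu=4\,\mathbb E\langle a\mathbf 1_A,Q(b\mathbf 1_{A'})\rangle_\mu+\langle a\mathbf 1_R,Qb\rangle_\mu+\langle a\mathbf 1_{R^c},Q(b\mathbf 1_R)\rangle_\mu\ge-6\bar\omega$$

by (4). Applying this lower bound twice gives

$$\langle a,Tb\rangle_\mu=\langle\mathbf 1,T\mathbf 1\rangle_\mu-\langle\mathbf 1-a,T\mathbf 1\rangle_\mu-\langle a,T(\mathbf 1-b)\rangle_\mu\le\langle\mathbf 1,T\mathbf 1\rangle_\mu+12\bar\omega .$$

Moreover, $\langle\mathbf 1,T\mathbf 1\rangle_\mu\le1-\langle\mathbf 1,E\mathbf 1\rangle_\mu+C\eta=\mu(R)+C\eta$. Hence $|\langle a,(Q-E)b\rangle_\mu|\le C\zeta$.

Now merge $R$ into $S_1$ to obtain a partition $\mathcal S$. This changes the kernel of $E$ by at most $3\mu(R)$ in $L^1$. It increases the last sum in Lemma A.2 by at most $4\mu(R)$. That sum now equals the first quantity in (1), which is therefore at most $C\zeta$.

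For the merged partition, $\langle a,Eb\rangle_\mu=\langle ra,P_{\mathcal S}(rb)\rangle$. Splitting into positive and negative parts, we get

$$|\langle ra,(P-P_{\mathcal S})(rb)\rangle|\le C\zeta\quad\text{for all }a,b\in[-1,1]^n .$$

Since $r_i\ge B^{-1/2}$, the second bound in (1) follows. Finally, $\omega\le\Delta$ because every vote maps nonnegative vectors to nonnegative vectors. $\square$

### A.4. Error under Label Flipping (Proofs for Corollary 4.3 and Proposition 4.7)

*Corollary 4.3.* Given $b\in[0,1]^n$, take $m=\gamma\mathbf 1+(1-\gamma)b$, so that $\|m-b\|\le\gamma$. Since $\|P(y\hat y)\|\le1$, the Jensen and Cauchy–Schwarz inequalities give

$$\|(Pb)_-\|_1\le\gamma+\mathbb E\|(P(y\hat y))_-\|_1\le\gamma+\sqrt{\operatorname{err}(\gamma)} .$$

Conversely, let $\mathcal S$ attain $\Delta$, and let $m\in[\gamma,1]^n$. Every entry of $P_{\mathcal S}m$ is at least $\gamma/B$. So an error at $i$ requires $|((P-P_{\mathcal S})m)_i|$ or $|(P(y\hat y-m))_i|$ to be at least $\gamma/(2B)$. By independence, $\mathbb E\|P(y\hat y-m)\|^2\le k/n$. Markov's inequality gives the second bound. The equivalence follows from the two bounds and Theorem 4.2. $\square$

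*Proposition 4.7.* For (a), repeat the first argument with the scores $cH\hat y$. They have norm at most $1+\kappa$ and are within $\kappa$ of $\Pi\hat y$.

For (b) and (c), it suffices to show that for every $m\in(0,1]^n$, at most an $\varepsilon$ fraction of the entries of $Pm$ are negative. Cauchy–Schwarz and continuity then give $\omega\le\sqrt\varepsilon$.

In (b), use the reliabilities $tm$ with small $t>0$, and put $v=ys\in\operatorname{range}P$. The optimality condition is

$$P\big[\ell'(v)-\ell'(-v)+tm\,(\ell'(v)+\ell'(-v))\big]=0 .$$

By the implicit function theorem at $(v,t)=(0,0)$, it has a solution

$$v=-t\,\frac{\ell'(0)}{\ell''(0)}\,Pm+o(t).$$

This is a minimizer by convexity. For small $t$, it errs wherever $Pm<0$.

In (c), let $\sigma\in\{\pm1\}^K$ describe the split, and let $\bar\sigma$ be its mean. Let $Y_i$ be the clean one-hot label of example $i$. Give this example the label distribution

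$$\tfrac1K\mathbf 1+t\,m_iy_i(\sigma-\bar\sigma\mathbf 1)+t^2\big(Y_i-\tfrac1K\mathbf 1\big).$$

For small $t$, the true class is its unique mode. Up to a term common to all classes, the score of class $j$ at example $i$ is $t\,y_i\sigma_j(Pm)_i+O(t^2)$. So the head chooses the wrong group wherever $Pm<0$. $\square$

## B. Analysis for Arbitrary Representations

Let $W$ be as in Theorem 4.5. We may assume $\delta>0$, since the case $\delta=0$ follows by compactness of the set of disjoint systems. Write

$$d(v)=\|(I-P_W)v\|,\qquad N(v)=d(v)+\delta\|v\| .$$

For a tuple $v=(v_1,\dots,v_q)$, put $\|v\|^2=\sum_j\|v_j\|^2$ and $d(v)^2=\sum_jd(v_j)^2$, and define $N(v)$ by the same formula. Then $N$ is a norm. Comparing $|v|$ with $|P_Wv|$ gives, for both vectors and tuples,

$$d(|v|)\le N(v),\qquad N(|v|)\le2N(v),\qquad N(v_+)\le2N(v). \tag{8}$$

A tuple is *separated* if its members are nonnegative and have pairwise disjoint supports. For independent random signs or standard Gaussians $\sigma_j$, we have

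$$\mathbb E\,d\Big(\sum_j\sigma_jv_j\Big)^2=d(v)^2. \tag{9}$$

### B.1. Two Dimension-Free Estimates

**Lemma B.1.** *If $u_1,\dots,u_q$ is a disjoint system with all $d(u_j)\le\kappa$, then $d(\sum_ja_ju_j)\le2(\kappa+\delta)|a|_2$ for all $a\in\mathbb R^q$.*

*Proof.* For $a\ge0$ and any signs $\sigma_j$, we have $\sum_ja_ju_j=|\sum_j\sigma_ja_ju_j|$. Apply (8) and average using (9) to get the bound $(\kappa+\delta)|a|_2$. In general, write $a=a_+-a_-$. $\square$

**Lemma B.2.** *For every $q$ there is an $11$-Lipschitz map $\Phi:\mathbb R^q\to\mathbb R^q$ with the following properties. When applied at each example, it maps every tuple to a separated tuple and fixes the separated tuples. Moreover, $d(\Phi(v))\le C_0N(v)$ for a universal $C_0$.*

*Proof.* Let $\Psi_j(x)=x_j^2/|x|_2$, with $\Psi(0)=0$, and define

$$\Phi_j(x)=(4\Psi_j(x)-3|x_j|)_+ .$$

This is positive only if $|x_j|>\frac34|x|_2$, which holds for at most one $j$. Also, $\Phi$ fixes nonnegative multiples of coordinate vectors.

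For a standard Gaussian vector $g\in\mathbb R^q$, conditioning on $g^\top x$ gives

$$\Psi_j(x)=\sqrt\pi\;\mathbb E\big[H_2(g_j)\,|g^\top x|\big].$$

The variables $H_2(g_j)$ are orthonormal. Bessel's inequality therefore gives

$$\sum_j\big\|\mathbb E[H_2(g_j)X]\big\|^2\le\mathbb E\|X\|^2$$

for any square-integrable $X$ with values in a Hilbert space.

Taking $X=|g^\top x|-|g^\top x'|$ shows that $\Psi$ is $\sqrt\pi$-Lipschitz. So $\Phi$ has Lipschitz constant at most $4\sqrt\pi+3<11$.

Taking $X=(I-P_W)|\sum_jg_jv_j|$ and using (8) and (9) gives $d(\Psi(v))\le\sqrt\pi N(v)$. Since $\|\Psi(v)\|\le\|v\|$, the bound for $\Phi$ follows from (8). $\square$

### B.2. Cleaning All Sub-classes at Once

Fix $\tau=1/250$. The next lemma turns an error of constant size into an error of order $\delta$.

**Lemma B.3.** *Let $h_1,\dots,h_q\in W$ satisfy $1/2\le\|h_j\|\le1$. Suppose that for every $c\in(0,\infty)^q$, the tuple $ch=(c_jh_j)_j$ is within $\tau|c|_2$ of a separated tuple. Then there is a disjoint system $u_1,\dots,u_q$ with all $d(u_j)\le C_1\delta$, for a universal $C_1\ge1$.*

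*Proof.* By Lemma B.2,

$$\|\Phi(ch)-ch\|\le12\tau|c|_2,\qquad d(\Phi(ch))\le C_0\delta|c|_2 .$$

The tuple $w^c$ with members $w_j^c=\Phi_j(ch)/c_j$ is separated. Its losses

$$\ell_j(c)=\frac{\|w^c_j-h_j\|^2}{(12\tau)^2}+\frac{d(w_j^c)^2}{(C_0\delta)^2}$$

satisfy $\sum_jc_j^2\ell_j(c)\le2|c|_2^2$.

We claim that some finite convex combination of the vectors $\ell(c)$ has all coordinates below $5$. Otherwise, separating their convex hull from $(-\infty,5)^q$ gives a probability vector $p$ with $p^\top\ell(c)\ge5$ for all $c$. But the choice $c_j^2=p_j+1/q$ gives $p^\top\ell(c)\le4$.

Hence there is a random separated tuple $w$ such that, for every $j$,

$$\mathbb E\|w_j-h_j\|^2\le(27\tau)^2,\qquad\mathbb E\,N(w_j)\le C\delta .$$

Define

$$\bar w_j=\mathbb E\,w_j,\qquad s_j=\mathbb E|w_j-\bar w_j|,\qquad\tilde u_j=(\bar w_j-s_j)_+ .$$

At each example, $s_j=2\,\mathbb E(\bar w_j-w_j)_+\ge2\Pr(w_j=0)\,\bar w_j$. So $\tilde u_j>0$ requires $\Pr(w_j>0)>1/2$. Since $w$ is always separated, this holds for at most one $j$. Thus the $\tilde u_j$ have disjoint supports.

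Both $\|\bar w_j-h_j\|$ and $\|s_j\|$ are at most $27\tau$, and $|\tilde u_j-\bar w_j|\le s_j$. Therefore $\|\tilde u_j\|\ge1/2-54\tau\ge1/4$. By convexity of $N$ and (8), $N(\tilde u_j)\le C\delta$. Normalizing the $\tilde u_j$ completes the proof. $\square$

### B.3. Adding a Sub-class

**Lemma B.4.** *There is a universal $\delta_0>0$ such that the following holds for $\delta\le\delta_0$ and $0\le q<k$. If there is a disjoint system of $q$ vectors with all $d(u_j)\le C_1\delta$, then there is one of $q+1$ vectors with the same bound.*

*Proof.* Put $M=16/\tau^2$, and require $C_1\delta_0\le\tau/2$. Let $A_j$ be the support of $u_j$.

As $q<k$, there is a unit vector $h\in W$ orthogonal to every $u_j$. Changing its sign if necessary, assume $\|h_+\|^2\ge1/2$. Define

$$a_j=\langle h_+,u_j\rangle=\langle h_-,u_j\rangle,\qquad b_j=\|h\mathbf 1_{A_j}\|,\qquad p_j^\pm=\min(h_\pm,Mb_ju_j).$$

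Then $|b|_2\le1$. The vectors $p_j^+$ and $p_j^-$ are nonnegative, and their supports are disjoint subsets of $A_j$.

For any set $J$ of indices,

$$\sum_{j\in J}p_j^\pm=\min\Big(h_\pm,\ M\sum_{j\in J}b_ju_j\Big).$$

By Lemma B.1, (8), and the identity $\min(v,w)=v-(v-w)_+$, this vector is within $CM\delta$ of $W$. A signed sum of the $p_j^+$, or of the $p_j^-$, is a difference of two such vectors. So (9) gives

$$d(p^+)+d(p^-)\le CM\delta. \tag{10}$$

*Case 1: for some $j$, both signs satisfy $d(p_j^\pm)<\tau\|p_j^\pm\|$.* Replace $u_j$ by the normalizations of $p_j^+$ and $p_j^-$. This gives a disjoint system of $q+1$ vectors, each within $\tau$ of $W$. Their projections onto $W$ satisfy the hypothesis of Lemma B.3.

*Case 2: for every $j$, some sign satisfies $\|p_j^\pm\|\le d(p_j^\pm)/\tau$.* This includes $q=0$.

If $b_j>0$, then on $A_j$ we have $h_\pm u_j\le p_j^\pm u_j+h^2/(Mb_j)$. Indeed, at each example either $h_\pm=p_j^\pm$ or $u_j<h_\pm/(Mb_j)$. Hence $a_j\le\|p_j^\pm\|+b_j/M$ for both signs, and this also holds if $b_j=0$. By (10),

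$$|a|_2\le\frac{CM\delta}{\tau}+\frac1M\le\frac{\tau^2}8,$$

provided $\delta_0$ is a sufficiently small universal constant.

Let $u_0=h_+/\|h_+\|$. Since $d(h_+)=d(|h|)/2$, we have $d(u_0)\le\delta$. Given positive $c=(c_0,\dots,c_q)$, consider the overlap

$$o=\min\Big(c_0u_0,\ \sum_{j\ge1}c_ju_j\Big).$$

Subtract $o$ from $c_0u_0$, and subtract $o\mathbf 1_{A_j}$ from each $c_ju_j$ with $j\ge1$. The result is a separated tuple. Its squared distance from $(c_ju_j)_{j\ge0}$ is

$$2\|o\|^2\le2c_0\sum_{j\ge1}c_j\langle u_0,u_j\rangle\le\sqrt2\,|a|_2|c|_2^2\le\frac{\tau^2}4|c|_2^2 .$$

Projecting onto $W$ moves $(c_ju_j)_{j\ge0}$ by at most $\tau|c|_2/2$. So Lemma B.3 applies to $P_Wu_0,\dots,P_Wu_q$. $\square$

### B.4. Proofs for Theorems 4.4 and 4.5 and Corollary 4.6

*Theorem 4.5.* For $\delta>\delta_0$ the claim is trivial, since two orthogonal projections are at distance at most $1$. Otherwise, induction with Lemma B.4 gives a disjoint system of $k$ vectors with $d(u_j)\le C_1\delta$. By Lemma B.1,

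$$\|(I-P_W)P_U\|_{\rm op}\le2(C_1+1)\delta .$$

For subspaces of equal dimension, the left side equals $\|P_W-P_U\|_{\rm op}$. $\square$

*Theorem 4.4.* We have $P_Um\ge0$ for $m\ge0$, so $\omega_2\le\Delta_2$. For $h\in W=\operatorname{range}P$, identity (2) gives

$$d(|h|)^2=-4\langle h_+,Ph_-\rangle\le4\omega_2\|h_+\|\|h_-\|\le2\omega_2\|h\|^2 .$$

Theorem 4.5 now yields the upper bound.

For sharpness, take $n=3$ and $P=I-ww^\top/|w|_2^2$, with $w=(t,t,-1)$ and $0<t<1$. The only negative entries of $P$ are $P_{12}=P_{21}=-t^2/|w|_2^2$, so $\omega_2\le t^2$. The normal vector to the span of a disjoint system of two vectors has a zero entry. Therefore $\Delta_2\ge t/|w|_2\ge t/\sqrt3$. $\square$

*Corollary 4.6.* We may assume $\gamma\le1/2$. Let $P^-$ be the entrywise negative part of $P$, and let $s_i$ be its $i$-th row sum. Since $y\in V$, we have $P\mathbf 1=\mathbf 1$.

Choose $m_j=\gamma$ where $P_{ij}>0$, and $m_j=1$ elsewhere. Then $0<(Pm)_i=\gamma(1+s_i)-s_i$, so $s_i\le2\gamma$. As $P^-$ is symmetric and nonnegative, $\|P^-\|_{\rm op}\le2\gamma$. Finally, $(Pm)_-\le P^-m$ for all $m\ge0$. Hence $\omega_2\le2\gamma$, and Theorem 4.4 applies. $\square$

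## C. Analysis for Contrastive Encoders (Proof for Theorem 4.8)

### C.1. The Span Is Nearly Closed under ReLUs

Let $h\in V$ be a unit vector, let $t\ge0$, and put $v=(h-t)_+$. Then $\|v\|\le1$ and $\mathcal E(v)\le\lambda(V)$.

Suppose $w=v-\Pi v\ne0$. Since $\sqrt{\mathcal E}$ is a seminorm, $\mathcal E(w)\le4\lambda(V)$. As $w\perp V$ and $\|w\|\le1$, Cauchy–Schwarz gives

$$\lambda^+\le\lambda(V)+\frac{\mathcal E(w)}{\|w\|^2}\le\frac{5\lambda(V)}{\|w\|^2}.$$

By scaling, for all $h\in V$ and $t\ge0$,

$$\operatorname{dist}((h-t)_+,V)\le\sqrt{5\chi}\,\|h\|. \tag{11}$$

Since $|h|=2h_+-h$, Theorem 4.5 gives a disjoint system $u_1,\dots,u_k$ with $\|\Pi-P_U\|_{\rm op}\le C\sqrt\chi$.

### C.2. From a Disjoint System to Indicators

Fix $u=u_j$. Applying (11) to $\Pi u$ shows that, for every $t\ge0$, the vector $(u-t)_+$ is within $C\sqrt\chi$ of $U$. It is supported inside the support of $u$, so its projection onto $U$ is a multiple of $u$.

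Let $t>0$ be a median of the entries of $u$ under the weights $u^2$. Define

$$v=(u-t)_+,\qquad v'=u-2(u-t/2)_++(u-t)_+ .$$

Each is within $C\sqrt\chi$ of a multiple of $u$. The first vanishes on $\{u\le t\}$ and the second on $\{u\ge t\}$. Each of these sets carries at least half of $\|u\|^2$, so both multiples have norm at most $C\sqrt\chi$. Hence $\|v\|+\|v'\|\le C\sqrt\chi$.

The set $S_j=\{u>t/2\}$ is nonempty, and $|u-t\mathbf 1_{S_j}|=v+v'$. For different $j$, these errors have disjoint supports. Thus the projection $E$ onto the span of the $\mathbf 1_{S_j}$ satisfies $\|(I-E)P_U\|_{\rm op}\le C\sqrt\chi$. Both projections have rank $k$, so $\|\Pi-E\|_{\rm op}\le C\sqrt\chi$.

### C.3. Error under Instance-Dependent Noise

We have $\alpha':=\frac1n\|Y-EY\|_F^2\le2\alpha+C\chi$.

Each example outside the sets $S_j$ contributes $1$ to $\|Y-EY\|_F^2$. A set $S_j$ with class proportions $p$ contributes $|S_j|(1-|p|_2^2)\ge|S_j|\,\iota_j$, where $\iota_j=1-\max_cp_c$.

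Discard the examples outside the sets, the examples outside the largest class of their set, and all sets with $\iota_j>\gamma/4$. This removes a fraction at most $5\alpha'/\gamma$ of the data.

Let $\hat Y$ be the noisy one-hot matrix, and let $\bar Y=\mathbb E\hat Y$. At a remaining example in $S_j$, the entry of $E\bar Y$ for the true class exceeds every other entry by at least $(1-\iota_j)\gamma-\iota_j\ge\gamma/2$. An error there requires the corresponding row of $\Pi\hat Y-E\bar Y$ to have squared length at least $\gamma^2/8$. By independence,

$$\frac1n\mathbb E\|\Pi\hat Y-E\bar Y\|_F^2\le\|\Pi-E\|_{\rm op}^2+\frac kn\le C\chi+\frac kn .$$

By Markov's inequality, the expected clean error is at most $5\alpha'/\gamma+8(C\chi+k/n)/\gamma^2$, which gives the stated bound. $\square$
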